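# A Short (and Elementary) Consistency Proof for Implicit Particle SMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Particle SMC is a memory-efficient Sequential Monte Carlo (SMC) algorithm in which the observed weights determine the number of particles. Jun & Bouchard-Côté (2014) state that it is $L^2$ consistent when the weights and the test function are bounded and the proposals cover the target. We give a short, self-contained proof under the same hypotheses. It rests on one fourth-moment bound, and uses nothing about the number of particles except a deterministic lower bound tending to infinity.

With the same hypotheses and the recommended tuning, small additions give almost sure convergence and a mean squared error of order $1/K$ at each fixed generation, where $K$ is the memory budget.

## 1. Introduction

SMC methods approximate a sequence of distributions by repeatedly proposing, weighting and resampling particles. Their basic convergence theory relies on the fact that, given the past, each generation consists of a fixed number of independent draws.

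Implicit Particle SMC (IPSMC), due to Jun & Bouchard-Côté (2014), gives up this property in order to use memory better. It proposes $N$ particles without storing them and then resamples $K$ of them, with $N$ chosen by looking at the weights of these same particles. Given $N$, the proposals need not be independent. The main theorem of that paper, its Proposition 2, says that the estimates nevertheless converge in $L^2$ as $K\to\infty$. The authors describe their proof as an extension of arguments of Crisan & Doucet (2002) and Wang (2012) to two new features: the random number of particles and the extra resampling step.

Our contribution is a proof in which neither feature needs an analysis of its own. At a high level, there are three observations.

1. The extra resampling step is a propagation step with a trivial proposal and unit weights, so there is only one kind of step to study.
2. At most $n$ distinct particles can survive out of $n$. This already forces $N$ to be large.
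3. The fourth moments of the errors are summable over all sample sizes. We can therefore pay for every possible value of $N$ at once and ignore how it was chosen.

The proof needs no stopping times, martingales, maximal inequalities or error recursions, and it quotes no result on particle filters. It covers the exact rule for $N$, its streaming form and the binomial approximation used in practice.

The ingredients are classical. Summing fourth moments is Cantelli's (1917) proof of the strong law, and Crisan & Doucet (2002) use fourth moments for particle filters of fixed size. Showing that each step preserves consistency is the approach of Douc & Moulines (2008), among others. The principle that control of all large sample sizes gives control of a random one can be found in Gut (2009, Chapter 1); see also Shin et al. (2019).

Random particle counts have been studied in other SMC algorithms. LeGland & Oudjane (2006) and Jasra et al. (2013) keep sampling until enough weight has accumulated, and their analyses use the form of that rule. Elvira et al. (2021) assume a deterministic lower bound on the count, as we do, but their count is set before the particles in question are drawn.

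The closest work is the proof in Section 5 of the supplement to Jun & Bouchard-Côté (2014), a topic revisited in Jun (2017). We could not consult those two proofs, so our comparison rests on the description in the article. We claim the economy of the argument, not the novelty of its tools.

## 2. Background

We write $\lambda\phi=\int\phi\,\mathrm d\lambda$. All functions are measurable, and all limits are taken as $K\to\infty$.

The targets are probability measures $\pi_1,\pi_2,\dots$, where $\pi_r$ has unnormalized density $\gamma_r$ and normalization $Z_r\in(0,\infty)$. To treat the first generation like the others, let $\pi_0$ be the point mass on a one-point space, with $\gamma_0=Z_0=1$.

At generation $r$, a particle $x$ is extended to a particle $y$ drawn from the proposal $\nu_{r-1,x}$, and receives the usual weight

$$
w_r(x,y)=\frac{\gamma_r(y)}{\gamma_{r-1}(x)\,\nu_{r-1,x}(y)} .
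$$

Here $\nu_{r-1,x}(y)$ is the density of the extension, and $0/0=0$. The support condition $\pi_r\ll\nu_{r-1,x}$, together with finiteness of the weights, means that up to null sets the denominator vanishes only where the numerator does. Put

$$
Q_r\phi(x)=\int w_r(x,y)\,\phi(y)\,\nu_{r-1,x}(\mathrm dy).
$$

Cancelling the denominator gives the importance sampling identity

$$
\pi_{r-1}(Q_r\phi)=c_r\,\pi_r\phi\quad\text{for all bounded }\phi,\qquad c_r=Z_r/Z_{r-1}>0. \tag{1}
$$

Apart from boundedness, this is the only property of the weights that we use.

## 3. Implicit Particle SMC

We first write the algorithm as a repetition of one operation (Section 3.1). We then bound the number of particles from below (Section 3.2) and prove the theorem (Section 3.3).

### 3.1. One operation, used twice

A *stage* is specified by a proposal $\nu$, a weight function $w\ge0$ and a finite, possibly random, sample size $N$. Given an input probability measure $\mu$, it uses fresh randomness to draw independent pairs

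$$
X_i\sim\mu,\qquad Y_i\sim\nu_{X_i},\qquad i=1,2,\dots
$$

It sets $W_i=w(X_i,Y_i)$ and outputs

$$
\mu'=\frac{\sum_{i\le N}W_i\,\delta_{Y_i}}{\sum_{i\le N}W_i}.
$$

For the analysis we imagine the stream of pairs continuing forever. Whenever weights to be normalized are all zero, we replace them by equal weights.

Starting from $\pi^{\rm IP}_{0,K}=\pi_0$, generation $r$ of IPSMC consists of two stages.

**Expansion, proposal and normalization:** This is the stage with input $\pi^{\rm IP}_{r-1,K}$, proposal $\nu_{r-1}$, weight $w_r$ and an adaptive size $N_r$. We write $s_r$ for the sum of its $N_r$ weights.

**Contraction:** This draws $K$ times from the preceding output and returns the empirical measure $\pi^{\rm IP}_{r,K}$. It is the stage with $\nu_x=\delta_x$, $w=1$ and $N=K$. Its operator $Q$ is the identity, so it satisfies (1) with $\pi_r$ on both sides and constant $1$.

The implementation saves memory by discarding particles and later recreating them from their seeds. Since the same particles are recreated, this does not affect the law of the output.

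### 3.2. Number of implicit particles

Let $\bar w_1,\dots,\bar w_n$ be the first $n$ weights of the stream, normalized to sum to one. IPSMC monitors

$$
\psi_n=\sum_{i=1}^n\bigl(1-(1-\bar w_i)^K\bigr),
$$

the expected number of distinct survivors. It has a threshold $1\le M<K$ and a ceiling $N^*\ge K$. The recommended threshold is $M=\alpha K$, with $\alpha=1-(1-1/K)^K\ge 1-e^{-1}$.

The defining rule takes $N$ to be the largest $n\le N^*$ that passes the test $\psi_n\le M$. A streaming rule instead stops at, or just before, the first failure of the test, or at $N^*$ if there is none. In either rule, some of the powers $(1-\bar w_i)^K$ may be replaced by their binomial expansions truncated at an even degree. Jun & Bouchard-Côté use degrees 2, 4 and 8.

**Proposition 1.** *Each of these rules gives $N\ge\lfloor M\rfloor$.*

*Proof.* Each summand of $\psi_n$ is at most $1$, so every $n\le M$ passes the test. An even-degree truncation overestimates $(1-u)^K$ on $[0,1]$, because its Taylor remainder is nonpositive. Truncating therefore only lowers $\psi_n$. ∎

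### 3.3. Consistency of the estimator

**Proposition 2.** *Fix $r$. Assume that $\phi$ and $w_1,\dots,w_r$ are bounded and that the proposals satisfy the support condition, so that (1) holds. Let $N_1,\dots,N_r$ be any finite random sample sizes with $N_j\ge m$, where $m=m(K)$ is a deterministic integer, $1\le m\le K$, and $m\to\infty$. Then*

$$
\int\phi\,\mathrm d\pi^{\rm IP}_{r,K}\xrightarrow{L^2}\int\phi\,\mathrm d\pi_r
\qquad\text{and}\qquad
\prod_{j=1}^r\frac{s_j}{N_j}\xrightarrow{L^2}Z_r .
$$

By Proposition 1, IPSMC meets the condition on the sample sizes with $m=\lfloor M\rfloor$ whenever $M\to\infty$, and in particular for $M=\alpha K$. The first limit therefore contains the theorem of Jun & Bouchard-Côté.

*Proof.* Call a random probability measure $\mu$, depending on $K$, *consistent for* $\pi$ if $\mu f\to\pi f$ in probability for every bounded $f$. Consider any one stage, and write its identity (1) as $\pi(Qf)=c\,\pi'f$. We show that if its input $\mu$ is consistent for $\pi$, then its output $\mu'$ is consistent for $\pi'$.

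Fix a bounded $f$ and a bound $B$ on $|wf|$, and put

$$
A_n(f)=\frac1n\sum_{i=1}^nW_if(Y_i),\qquad \Delta_n=A_n(f)-\mu(Qf).
$$

For fixed $n$, and given the earlier stages, $n\Delta_n$ is a sum of $n$ independent centered terms bounded by $2B$. In the expansion of its fourth power, a product has mean zero unless its four indices pair up, which happens for at most $3n^2$ products. Hence $\mathbb E\Delta_n^4\le48B^4/n^2$.

Whatever value $N$ takes, $\Delta_N^4$ is one of the terms of $\sum_{n\ge m}\Delta_n^4$. Therefore

$$
\mathbb E\Delta_N^4\le\sum_{n\ge m}\frac{48B^4}{n^2}\longrightarrow0. \tag{2}
$$

Since $Qf$ is bounded and $\mu$ is consistent, it follows that

$$
A_N(f)=\Delta_N+\mu(Qf)\longrightarrow\pi(Qf)=c\,\pi'f\quad\text{in probability.}
$$

In particular $A_N(1)\to c>0$. So with probability tending to one we have $\mu'f=A_N(f)/A_N(1)$, and this ratio tends to $\pi'f$ in probability. Thus $\mu'$ is consistent for $\pi'$.

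The initial measure is exact, so applying this to the $2r$ stages in turn gives $\pi^{\rm IP}_{r,K}\phi\to\pi_r\phi$ in probability. Along the way we showed that $s_j/N_j=A_{N_j}(1)\to c_j$, and $c_1\cdots c_r=Z_r$. All these variables are bounded uniformly in $K$, so both limits hold in $L^2$. ∎

The proof also gives consistency of the weighted particles before contraction, as they are the output of a stage. The weights may vanish, and $N^*$ may grow with $K$ at any speed. For example, the result applies to the bootstrap filter when the observation density is bounded and the observations have positive marginal likelihood.

## 4. Discussion and extensions

The choice of $N$ entered the proof only through the inequality $N\ge m$. This matters for the defining rule of IPSMC, which need not be a stopping time for the stream: a late, heavy particle can bring $\psi_n$ back below $M$. Inequality (2) is unaffected by such looking ahead.

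Two refinements are available. Neither is needed for Proposition 2, and both are proved in the Supplement below.

**Proposition 3.** *Make the assumptions of Proposition 2.*

*(a) If $\sum_K m(K)^{-2}<\infty$, then both limits also hold almost surely, however the runs for different $K$ are placed on a common probability space.*

*(b) With $\kappa=2\max_{j\le r}\|w_j\|_\infty/c_j$,*

$$
\bigl\|\pi^{\rm IP}_{r,K}\phi-\pi_r\phi\bigr\|_{L^2}\le\frac{4\kappa^{2r}\|\phi\|_\infty}{\sqrt m}.
$$

For $M=\alpha K$, the condition in (a) holds and (b) gives a mean squared error of order $1/K$. Part (a) settles, for bounded weights and test functions, the question of almost sure convergence that Jun & Bouchard-Côté left for future work.

The proofs use the model only through (1). They therefore also apply to other schemes with bounded weights satisfying that identity, such as SMC samplers with backward kernels (Del Moral et al., 2006).

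Finally, we have not treated unbounded test functions, bounds uniform in $r$, or the regime in which $N$ grows while $K$ stays fixed.

## Supplement: Proof of Proposition 3

We keep the notation of the proof of Proposition 2.

**Part (a).** Use sixth powers in place of fourth powers. A product has mean zero unless each of its indices occurs at least twice. There are 41 partitions of six positions into blocks of size at least two, and each has at most three blocks. So at most $41n^3$ products contribute, and

$$
\mathbb E\Delta_N^6\le41(2B)^6\sum_{n\ge m}n^{-3}\le\frac{82(2B)^6}{m^2}.
$$

This is summable in $K$, so $\Delta_N\to0$ almost surely. The induction now goes through with "almost surely" in place of "in probability".

**Part (b).** We use Doob's inequality (Doob, 1953, Chapter VII): a square-integrable martingale $S_1,\dots,S_J$ satisfies $\mathbb E\max_jS_j^2\le4\,\mathbb ES_J^2$.

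Let $\mathcal G_n$ be generated by the earlier stages and by $\Delta_n,\Delta_{n+1},\dots$. By symmetry of the first $n+1$ draws, $\mathbb E[\Delta_n\mid\mathcal G_{n+1}]=\Delta_{n+1}$. Thus $\Delta_L,\Delta_{L-1},\dots,\Delta_m$ is a martingale for every $L\ge m$. Letting $L\to\infty$ in Doob's inequality gives

$$
\mathbb E\Delta_N^2\le\mathbb E\sup_{n\ge m}\Delta_n^2\le4\,\mathbb E\Delta_m^2\le\frac{4B^2}{m}.
$$

Let $e=\sup_{|f|\le1}\|\mu f-\pi f\|_{L^2}$, and define $e'$ in the same way from $\mu'$ and $\pi'$. For $|f|\le1$ we obtain

$$
\|A_N(f)-c\,\pi'f\|_{L^2}\le\|w\|_\infty\bigl(e+2/\sqrt m\bigr).
$$

The equality $A_N(f)=A_N(1)\,\mu'f$ holds even when all the weights vanish, so

$$
c\,(\mu'f-\pi'f)=\bigl(A_N(f)-c\,\pi'f\bigr)-\mu'f\,\bigl(A_N(1)-c\bigr).
$$

Since $|\mu'f|\le1$, this gives $e'\le(2\|w\|_\infty/c)(e+2/\sqrt m)$.

Taking $\phi=1$ in (1) shows that $c_j\le\|w_j\|_\infty$, so $\kappa\ge2$. Hence $e'\le\kappa(e+2/\sqrt m)$ at every stage, contractions included. Starting from $e=0$, the error after $2r$ stages is at most

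$$
\frac{2}{\sqrt m}\bigl(\kappa+\dots+\kappa^{2r}\bigr)\le\frac{4\kappa^{2r}}{\sqrt m}.\qquad∎
$$
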